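# Contagion, State Dependence and Fixed Effects in a Single Large Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the dynamic logit model of contagion, an agent's choice depends on her own past choice, the past choices of her neighbors, exogenous regressors and a fixed effect. We show that the common parameters can be estimated at rate $\sqrt n$ from one network of $n$ agents observed for a fixed number of periods, allowing for continuous regressors and time effects. The known three-period moment restrictions for logit vector autoregressions do not achieve this. On a connected network with generic weights they are the only ones, and their information vanishes exponentially in $n$. We construct restrictions that involve only the surroundings of one agent. Five periods suffice, whatever the degrees, for agents who belong to no triangle. On an arbitrary network of bounded degree, a number of periods that depends only on the degree bound suffices. We prove global identification and asymptotic normality under primitive conditions.

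## 1 Introduction

People who are linked tend to behave alike, and their behavior tends to persist. This may reflect contagion, state dependence in the sense of Heckman (1981), or permanent traits that friends share. Logit regressions of current behavior on own and friends' behavior are a familiar way to study the question (Christakis and Fowler (2007)), and latent homophily is the familiar objection to them (Shalizi and Thomas (2011)). A natural reply is to give each agent a fixed effect. The difficulty is that the data usually consist of one large network and a few waves.

For independent individuals, this incidental parameter problem is now well understood. Honoré and Kyriazidou (2000) eliminate the fixed effect by matching regressors across periods, which excludes time effects and slows convergence. Kitazawa (2022) and Honoré and Weidner (2025) obtain moment restrictions that need no matching, the latter through the functional differencing approach of Bonhomme (2012). These restrictions require strictly exogenous regressors. The lagged behavior of neighbors is not one: an agent's choice in period 1 affects her neighbors in period 2, who affect her in period 3. Leaving such feedback unrestricted can destroy point identification (Bonhomme, Dano and Graham (2023)).

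Dano (2023) models the feedback. He derives three-period moment restrictions for logit vector autoregressions of any dimension, removing the matching condition of Honoré and Kyriazidou (2019). His tool is the *transition function*, a function of the data that is unbiased for an individual's transition probability. A network is a vector autoregression with one equation per agent, so his restrictions apply to it. They are designed, however, for many independent copies of a small system.

This paper treats one copy of a large system. There are three findings.

1. With three periods, on a connected network with generic weights, Dano's restrictions are the only ones. Each involves every agent, and their information is exponentially small in $n$ (Theorem 1).
2. With five periods, every agent who belongs to no triangle has a closed-form restriction involving only nearby agents, whatever the degrees (Theorem 2). With $O(d\log d)$ periods, every agent of degree at most $d$ has a local restriction (Theorem 3).
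3. These restrictions identify the parameters globally and give $\sqrt n$-consistent, asymptotically normal estimators with feasible standard errors (Theorem 4).

To our knowledge, this is the first $\sqrt n$ result for the model with one network, a fixed number of periods and time-varying regressors.

The five-period construction gives transition functions a new role. We apply them to an agent's *neighbors*, to build weights that cancel her influence on those neighbors. Her own fixed effect is then removed by a determinant identity.

Several related papers concern link formation. Graham (2016) and Dano, Graham and Sbai Sassi (2026) estimate such models from a single network, and the latter list time-varying regressors as an open question. Gao and Niu (2026) allow these regressors, obtaining inequalities under unrestricted dyad effects and point identification under additive node effects. Dano, Honoré and Weidner (2025) study moment restrictions under general fixed effect structures. For outcomes on a given network, Leung (2019) develops limit theory, and He and Song (2018) measure diffusion under unconfoundedness conditions.

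Section 2 sets out the model and Section 3 the method. Section 4 derives the restrictions, Section 5 treats identification and estimation, and Section 6 concludes. All proofs are in the Appendix.

## 2 Setting, assumptions and objective

Agents $i=1,\dots,n$ are the nodes of an undirected network. Let $N(i)$ be the neighbors of $i$, $N[i]=N(i)\cup\{i\}$, and $B_r(i)$ the agents within distance $r$ of $i$. Each link carries known weights $w_{ij},w_{ji}>0$. For $t=1,\dots,T$,

$$Y_{it}=\mathbb 1\{\gamma_0Y_{i,t-1}+\delta_0S_{i,t-1}+X_{it}'\beta_0+A_i-\epsilon_{it}\ge0\},\qquad S_{it}=\sum_{j\in N(i)}w_{ij}Y_{jt}.\tag{1}$$

We condition throughout on the network, the initial outcomes $Y_{i0}$, the regressors and the fixed effects, and treat them as constants. They may therefore depend on each other in any way. Given them, the shocks $\epsilon_{it}$ are i.i.d. standard logistic. Only the fixed effects and the shocks are unobserved.

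For $\theta=(\gamma,\delta,\beta')'$, write

$$R_{it}=(Y_{i,t-1},S_{i,t-1},X_{it}')',\quad \eta_{it}=R_{it}'\theta,\quad u_i=e^{A_i},\quad L_{it}=1+u_ie^{\eta_{it}},\quad g=e^\gamma .$$

The likelihood is $\prod_{i,t}(u_ie^{\eta_{it}})^{Y_{it}}/L_{it}$. A function $\psi_\theta$ of the data is *valid* if it has mean zero under $\theta$ for every $A\in\mathbb R^n$. Our objective is to find valid functions that depend on the surroundings of one agent, so that they can be averaged over agents.

## 3 Outline of the procedure to derive local moment functions

Fix an agent $i$, called the *center*. As in Besag (1974), we select a *block* of outcomes and condition on all other outcomes in the network, past and future. Our blocks contain only outcomes of $N[i]$ and final-period outcomes of $B_2(i)$. These enter only the likelihood factors of agents in $B_2(i)$. The conditional law of the block is therefore proportional to

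$$e^{\theta'\Sigma_i}\,\frac{\prod_{(l,t)\in\text{block}}u_l^{Y_{lt}}}{\prod_{l\in B_2(i)}\prod_{t=1}^TL_{lt}},\qquad \Sigma_i=\sum_{l\in B_2(i)}\sum_{t=1}^TY_{lt}R_{lt}.\tag{2}$$

The factor $e^{\theta'\Sigma_i}$ is known given $\theta$ and can be divided out. The obstacle is the denominator, because $Y_{it}$ enters $L_{j,t+1}$, next to the unknown $u_j$, for every neighbor $j$.

In **Step 1)** we deal with the neighbors' denominators. Section 4.2 cancels them exactly, and Section 4.3 uses the fact that they come from a family of small dimension. In **Step 2)** we find a polynomial identity that removes the remaining fixed effects.

## 4 Moment restrictions on a network

### 4.1 An impossibility result for three periods

Let $T=3$ and $Y_t=(Y_{1t},\dots,Y_{nt})$. For $f:\{0,1\}^n\to\mathbb R$, define $\psi_f=f(Y_2)W-f(Y_1)$, where

$$W=\exp\sum_j\big[Y_{j1}(\eta_{j3}-\eta_{j1})+Y_{j2}(\eta_{j1}-\eta_{j2})+Y_{j3}(\eta_{j2}-\eta_{j3})\big].$$

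These are the moment functions of Dano (2023), in the likelihood ratio form of Dano, Honoré and Weidner (2026). Let $\mathcal S$ denote the score for $\theta$.

**Theorem 1.** *Let $T=3$, evaluate all indices at $\theta_0$, and let the network be connected. Suppose that, for each $j$, the $2\cdot2^{|N[j]|}$ values taken by $\eta_{j2}$ and $\eta_{j3}$ as the lagged outcomes vary are distinct.*

*(i) The valid functions are exactly the $\psi_f$. Each nonzero one depends on the outcomes of every agent.*

*(ii) Suppose also that $|R_{jt}|,|A_j|\le C$, and that at least $\varepsilon n$ agents have $|\eta_{j2}-\eta_{j3}|\ge\varepsilon$ for all lagged outcomes. Then there are $C',c>0$, depending only on $(C,\varepsilon,\theta_0)$, such that every nonzero valid $\psi$ satisfies*
$$\big|\mathbb E[\psi\,\mathcal S]\big|^2\big/\,\mathbb E[\psi^2]\le C'n^2e^{-cn}.$$

For a smooth valid family, $\mathbb E[\psi\mathcal S]=-\mathbb E[\partial_\theta\psi]$, so this ratio measures the information in $\psi$. The distinctness condition holds for generic weights and regressors when $\gamma_0,\delta_0,\beta_0$ are nonzero. It fails for equal weights, and our positive results do not use it.

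### 4.2 Construction of valid moment functions with five periods

Call an agent *open* if no two of her neighbors are linked. Every agent in a bipartite network is open, and so is almost every agent in a locally tree-like network. Triangles elsewhere in the network are allowed.

Let $T=5$, let $i$ be open, and let $\gamma\ne0$. Choose $s\in\{1,2,3,4\}$, and let $t_1<t_2<t_3$ be the other three elements of that set. The block consists of:

- the center's outcomes $y_r=Y_{it_r}$, for $r=1,2,3$;
- the neighbors' outcomes $Y_{js}$, for $j\in N(i)$;
- the final outcomes $Y_{l5}$, for $l\in B_2(i)$.

**Step 1).** The vector $y$ enters three denominators of each neighbor $j$. Write their product as a polynomial in $u_j=u$, and define $b$:

$$Q_j(u)=\prod_{r=1}^3\big(1+ue^{\eta_{j,t_r+1}}\big)=1+e_1u+e_2u^2+e_3u^3,\qquad b=e^{\eta_{j,s+1}-\gamma Y_{js}}.$$

Two outcomes of $j$ are enough to cancel all three factors.

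**Lemma 1.** *Let*
$$c_j(0,0)=1,\quad c_j(0,1)=\frac{e_2-e_3/b-b(e_1-gb)}{(g-1)b},\quad c_j(1,0)=e_1-gb-c_j(0,1),\quad c_j(1,1)=\frac{e_3}{b}.$$
*These are the unique numbers such that, for all $u>0$,*
$$\sum_{k,m\in\{0,1\}}\frac{c_j(k,m)\,u^{k+m}}{(1+g^kbu)\,Q_j(u)}=\frac1{(1+bu)(1+gbu)}.\tag{3}$$

The right side of (3) does not depend on $y$.

**Step 2).** What remains of the center's likelihood involves $\varrho(u,a)=u(1+au)/(1+gau)$, evaluated at $a_r=e^{\eta_{i,t_r+1}-\gamma y_r}$.

**Lemma 2.** *Define $c(y)$ for $y\in\{0,1\}^3$ by*
$$P(\rho)=\sum_yc(y)\rho_1^{y_1}\rho_2^{y_2}\rho_3^{y_3}=\sum_{\rm cyc}(a_2-a_3)(\rho_1-ga_1\rho_2\rho_3),\tag{4}$$
*where the last sum runs over the three cyclic shifts of the indices. Then $P$ vanishes at $\rho_r=\varrho(u,a_r)$ for every $u>0$.*

**Theorem 2.** *Let $T=5$, $\gamma_0\neq0$, and let $i$ be open. Define*
$$\psi^{s}_{i,\theta}=c(y)\;\prod_{j\in N(i)}c_j(Y_{js},Y_{j5})\prod_{l\in B_2(i)\setminus N(i)}e^{Y_{l5}\eta_{l,s+1}}\;\cdot\;e^{-\theta'\Sigma_i},\tag{5}$$
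*where the second product includes $l=i$. For every $A\in\mathbb R^n$, $\psi^s_{i,\theta_0}$ has mean zero given all outcomes outside the block.*

**Remark 1 (Connection to transition functions).** Take $s=4$, and condition on the past and on the other agents' period-4 outcomes. By (3), the mean of $c_j(Y_{j4},Y_{j5})e^{-Y_{j4}\eta_{j4}-Y_{j5}\eta_{j5}}$ is $L_{j2}L_{j3}/[(1+bu_j)(1+gbu_j)]$. By partial fractions, this is a linear combination of a constant and $j$'s two probabilities of keeping her state. The weight is the same combination of the transition functions in Lemma 2 of Dano (2023).

### 4.3 Construction of valid moment functions in arbitrary networks

If two neighbors of $i$ are linked, the number $b$ of each depends on the block outcome of the other, and Step 1) fails. We then use more periods. The block is $y_r=Y_{it_r}$ for an ordered tuple of distinct periods $t_1,\dots,t_k\le T-1$.

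**Step 1).** Put $p=|N[i]|$, $g_i=e^\gamma$, and $g_j=e^{\delta w_{ji}}$ for $j\in N(i)$. Define $a_r=(a_{rj})_{j\in N[i]}$ by $e^{\eta_{j,t_r+1}}=a_{rj}g_j^{y_r}$. The vectors $a_r$ do not depend on the block. The law (2) is proportional to

$$e^{\theta'\Sigma_i}\prod_{r=1}^kF(a_r)^{y_r},\qquad F(a_r)=u_i\prod_{j\in N[i]}\frac{1+a_{rj}u_j}{1+g_ja_{rj}u_j}.\tag{6}$$

**Step 2).** A *product function* on $\mathbb R^p$ is a product of $p$ nonconstant Möbius functions, one of each coordinate. A *relation of order $k$* is a nonzero polynomial
$$P(a;\rho)=\sum_{y\in\{0,1\}^k}c(y;a)\prod_r\rho_r^{y_r}$$
such that $P(a;F(a_1),\dots,F(a_k))\equiv0$ for every product function $F$. Write $\partial_rP$ for $\partial P/\partial\rho_r$, and let

$$k_d=\min\{k:2^k>(k+1)^{2d+3}\}=O(d\log d).$$

**Lemma 3.** *Let $p\le d+1$.*

*(i) The smallest order of a relation is at most $k_d$. The relations of that order have a finite basis over the rational functions of $a$. The basis can be chosen homogeneous in $\rho$ and in each group $(a_{1j},\dots,a_{kj})$.*

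*(ii) For every product function $F$, some member of this basis has $\partial_1P(a;F(a_1),\dots,F(a_k))\not\equiv0$.*

*(iii) Let $\mathbf m(a_r)$ be the row of the $2^p$ multilinear monomials in $a_r$. The determinant with rows $(\mathbf m(a_r),\rho_r\mathbf m(a_r))$, $r=1,\dots,2^{p+1}$, is a relation.*

Part (i) is a dimension count of the kind used by Dano (2023, Remark 1). Part (ii) ensures that the restrictions are informative. Part (iii) gives a closed form at the price of more periods.

**Theorem 3.** *For any agent $i$ and any relation $P$, let $\psi^P_{i,\theta}=c(y;a)e^{-\theta'\Sigma_i}$. For every $A\in\mathbb R^n$, $\psi^P_{i,\theta_0}$ has mean zero given all outcomes outside the block.*

## 5 Identification and estimation from one network

We let $n\to\infty$ with $T$ fixed.

**Assumption 1.** *Degrees are at most $d$. The weights, the $|A_i|$ and $n^{-1}\sum_{i,t}|X_{it}|^2$ are at most $C$. The parameter space $\Theta$ is compact, $\theta_0$ is interior to it, and $\gamma\ne0$ on $\Theta$.*

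The *design* $\xi_i$ of agent $i$ is the subnetwork on $B_3(i)$, with its weights, initial outcomes and regressors. Listing $i$ first and the others by label, designs range over a finite union of Euclidean spaces. A design $\xi$ with positive weights is *frequent* if $\liminf_n n^{-1}\#\{i:\xi_i\in U\}>0$ for every neighborhood $U$ of $\xi$.

**Assumption 2.** *One of the following holds, for designs whose centers have at least one neighbor.*

**(B)** *$\beta\ne0$ on $\Theta$. Some design has regressors that are constant over time on $N[i]$. It is frequent, and remains so after any change of the initial outcomes of $N[i]$ and any sufficiently small change of their regressors.*

**(U)** *$X_{it}=(Z_{it},V_{it}')'$ with $Z_{it}$ scalar and $\beta_Z\ne0$ on $\Theta$. There are finitely many designs that are frequent whatever values are substituted for $Z$. The vectors $V_{it}-V_{i1}$ of their centers span $\mathbb R^{\dim V}$.*

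Condition (B) allows regressors with arbitrarily small support. Condition (U) requires one unbounded regressor. The others need only satisfy the usual within rank condition, so they may be discrete or a full set of time dummies. Neither condition mentions the fixed effects.

We consider two cases, each with its own list of moment functions.

- **Case I.** The centers in Assumption 2 are open and $T=5$. The list is $\psi^1,\psi^4$ for open agents.
- **Case II.** The network is arbitrary and $\delta\ne0$ on $\Theta$. Under (U), $T=3k_d$ and we use the basis of Lemma 3(i). Under (B), $T=3\cdot2^{d+2}$ and we use the determinant. The list is $\psi^P$ for these relations and all tuples of periods.

A *pattern* $o$ is a value of the outcomes of $B_3(i)$, in periods $1,\dots,T$, outside the block. Let $M(\theta,\theta^*)$ be the mean of $\psi_{i,\theta}$ given all outcomes outside the block, when the true parameter is $\theta^*$. Besides the parameters, it depends only on the design, the pattern and the fixed effects in $B_2(i)$. For a unit vector $v$ and $h\ge0$, set

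$$\mu(\theta,v,h)=\int_0^1v'\,\nabla_{\theta^*}M(\theta,\theta+\lambda hv)\,d\lambda .$$

Since $M(\theta,\theta)=0$, we have $M(\theta,\theta+hv)=h\mu$. The case $h>0$ concerns global identification, and $h=0$ concerns the rank of the Jacobian.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, in Case I or II. Let $\theta$ and $\theta+hv$ belong to $\Theta$. Then there are a listed moment function, a frequent design and a pattern for which $\mu(\theta,v,h)$ has one strict sign for all fixed effects in $[-C,C]$.*

Because the sign does not depend on the fixed effects, averaging over agents cannot cancel it.

To define the estimator, partition the designs with coordinates in $[-\ell,\ell]$ into cubes of side $1/\ell$. Let $q_i(\theta)$ stack the products
$$\mathbb 1\{\xi_i\in\text{cube}\}\,\mathbb 1\{\text{pattern}=o\}\,\psi_{i,\theta}$$
over cubes, patterns and listed functions. Put $\bar q=n^{-1}\sum_iq_i$, and let $\hat\theta$ minimize $|\bar q(\theta)|^2$ over $\Theta$. Evaluating at $\hat\theta$, set

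$$\hat G=\frac{\partial\bar q}{\partial\theta'},\qquad\hat\Omega=\frac1n\sum_i\sum_{j\in B_5(i)}q_iq_j',\qquad\hat{\mathcal V}=(\hat G'\hat G)^{-1}\hat G'\hat\Omega\hat G(\hat G'\hat G)^{-1}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, in Case I or II. For every sufficiently large fixed $\ell$:*

*(i) There is $c>0$ such that $|\mathbb E\bar q(\theta)|\ge c|\theta-\theta_0|$ for all $\theta\in\Theta$ and all large $n$.*

*(ii) With probability tending to one, the eigenvalues of $\hat{\mathcal V}$ lie in a fixed compact subset of $(0,\infty)$. Moreover,*
$$\sqrt n\,\hat{\mathcal V}^{-1/2}(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,I).$$

**Remark 2 (The grid is not a bandwidth).** The cubes only supply instruments. Each moment is exactly valid for every $\ell$, and $\ell$ does not grow with $n$. Exact validity is also why $\hat\Omega$ is consistent despite arbitrary heterogeneity across agents.

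**Remark 3 (No contagion).** Case I allows $\delta_0=0$, so it covers tests and confidence intervals for the presence of contagion.

## 6 Conclusion

In the dynamic logit model, contagion, state dependence and permanent heterogeneity can be separated at the parametric rate from one network and a fixed number of waves. With generic weights, three periods give only restrictions that span the whole network. Five periods give a local restriction at every open agent.

Several questions remain. We do not know whether four periods suffice, or how many are necessary in the presence of triangles. The panel lengths in Case II are long and are best read as existence results. Our instruments are numerous and were chosen for the proof, and we have not studied efficiency or finite sample behavior.

# Appendix

## A Proof of Theorem 1

**Validity.** Let $\pi_t(\cdot|\cdot)$ be the period-$t$ transition kernel of the whole network. Multiplying the likelihood by $W$ gives $\pi_1(y_2|y_0)\pi_3(y_1|y_2)\pi_2(y_3|y_1)$. Summing over $y_3$ and then $y_1$ shows that $\mathbb E[f(Y_2)W]=\mathbb Ef(Y_1)$.

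If $f\ne0$, then $\psi_f$ depends on each $Y_{j3}$, because $\eta_{j2}\ne\eta_{j3}$. The $\psi_f$ therefore form a space of dimension $2^n$. For (i), it suffices to show that the $8^n$ history probabilities, as functions of $u$, span a space of dimension $8^n-2^n$.

**A spanning family.** Drop the common factor $1/\prod_jL_{j1}$ and fix $(y_1,y_2)$. The polynomials $L_{j2}$ and $L_{j3}$ span the same space as $1$ and $u_j$. So the functions indexed by $y_3$ can be replaced by

$$\prod_{j\in E}\frac{u_j^{y_{j1}+y_{j2}}}{L_{j2}}\prod_{j\notin E}\frac{u_j^{y_{j1}+y_{j2}}}{L_{j3}},\qquad E\subset\{1,\dots,n\}.$$

Call $j$ *interior* if all its neighbors lie on its own side of the partition $(E,E^c)$.

For interior $j\in E$, no denominator involves $y_{j2}$. We may thus replace the two factors indexed by $y_{j2}$ with $u_j^{y_{j1}}/L_{j2}$ and $u_j^{y_{j1}}$. For interior $j\notin E$, we likewise replace those indexed by $y_{j1}$ with $u_j^{y_{j2}}/L_{j3}$ and $u_j^{y_{j2}}$. Call $j$ *cleared* when the factor without a denominator is chosen.

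The new family has $8^n$ members and the same span. A member is indexed by $E$, the cleared set, $y_1$ on $E$ and its neighbors, and $y_2$ on $E^c$ and its neighbors.

**Leading terms.** For each $j$, the functions $1$, $u_j$ and the various $1/L_{j2}$, $1/L_{j3}$ are linearly independent. Expand each member in products of these. Exactly one term has a pole at every uncleared agent, and the other terms have fewer poles. Call it the leading term.

If some agent is uncleared, the leading term determines the member:

- For each uncleared $j$, the pole reveals the side of $j$ and the relevant lagged outcomes of $N[j]$.
- A cleared agent is on the same side as its neighbors, so connectedness reveals $E$.
- The monomial of a cleared agent reveals its own remaining outcome.
- The other remaining outcomes belong to agents with a neighbor across the partition. That neighbor is uncleared, so its pole reveals them.

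In a linear dependence, consider a member with the most poles. If it had any pole, no other member could cancel its leading term. So dependences involve only members in which every agent is cleared.

For these members, connectedness forces $E$ or $E^c$ to be empty. They are the $2^n$ multilinear monomials, each listed twice. The dimension is thus $8^n-2^n$, proving (i).

**Information.** We have $|\mathcal S|\le3Cn$. Validity of $\psi_{|f|}$ gives
$$|\mathbb E[\psi_f\mathcal S]|\le 6Cn\,\mathbb E[|f(Y_2)|W].$$

Given $(Y_1,Y_2)$, $W$ is proportional to the product of the independent variables $e^{Y_{j3}(\eta_{j2}-\eta_{j3})}$. At least $\varepsilon n$ of them have squared coefficient of variation above some $c_0>0$. With $\bar W=\mathbb E[W|Y_1,Y_2]$,

$$\mathbb E\psi_f^2\ge\mathbb E\,{\rm Var}(\psi_f|Y_1,Y_2)\ge\big[(1+c_0)^{\varepsilon n}-1\big]\,\mathbb E[f(Y_2)^2\bar W^2].$$

By Jensen's inequality, the last expectation is at least $(\mathbb E[|f(Y_2)|W])^2$. This proves (ii). ∎

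## B Proofs of Lemmas 1 and 2 and Theorem 2

**Lemma 1.** Clearing denominators, (3) reads

$$(1+gbu)\big[c_j(0,0)+c_j(0,1)u\big]+u(1+bu)\big[c_j(1,0)+c_j(1,1)u\big]=Q_j(u).\tag{7}$$

Matching coefficients gives $c_j(0,0)=1$, $bc_j(1,1)=e_3$, and
$$c_j(0,1)+c_j(1,0)=e_1-gb,\qquad gb\,c_j(0,1)+b\,c_j(1,0)=e_2-e_3/b.$$
For $g\ne1$, the stated values are the unique solution. ∎

**Lemma 2.** The equation $\rho_r=\varrho(u,a_r)$ says that $a_ru^2+(1-ga_r\rho_r)u-\rho_r=0$. The matrix with rows $(a_r,\,1-ga_r\rho_r,\,\rho_r)$ therefore annihilates $(u^2,u,-1)'$. Its determinant is (4). ∎

**Theorem 2.** After division by $e^{\theta'\Sigma_i}$, the part of (2) that depends on the block is

$$\prod_{r=1}^3\frac{u_i^{y_r}}{1+g^{y_r}a_ru_i}\;\prod_{j\in N(i)}\frac{u_j^{Y_{js}+Y_{j5}}}{(1+g^{Y_{js}}b_ju_j)Q_j(u_j)}\;\prod_{l\in B_2(i)\setminus N(i)}\frac{u_l^{Y_{l5}}}{L_{l,s+1}},$$

where $b_j$ is the number $b$ of agent $j$. The $a_r$ do not depend on the block, and $Q_j$ depends on it only through $y$. Since $i$ is open, $b_j$ does not depend on the block.

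Multiply by the remaining factors of (5) and sum in three stages.

1. The sum over $Y_{l5}$, for $l\notin N(i)$, is $(1+u_le^{\eta_{l,s+1}})/L_{l,s+1}=1$.
2. The sum over $(Y_{js},Y_{j5})$ is free of $y$, by Lemma 1.
3. The sum over $y$ is proportional to $P$ at $\rho_r=\varrho(u_i,a_r)$, which is zero by Lemma 2. ∎

## C Proofs of Lemma 3 and Theorem 3

**Lemma 3(i).** For fixed $a$, let $K(a)$ be the space of vectors $c$ such that

$$\sum_yc(y)\prod_{r,j}\lambda_{j,y_r}(a_{rj})=0\quad\text{for all affine functions }\lambda_{j0},\lambda_{j1}.\tag{8}$$

Relations are the nonzero solutions of (8) that are polynomial in $a$. By scaling and continuity, (8) is equivalent to the polynomial identity

$$\sum_yc(y)\,\kappa^{|y|}\prod_{r,j}(1+\sigma_ja_{rj})^{y_r}(1+\tau_ja_{rj})^{1-y_r}=0$$

in the $2p+1$ variables $(\kappa,\sigma,\tau)$, where $|y|=\sum_ry_r$. Each variable has degree at most $k$. This gives at most $(k+1)^{2p+1}$ linear equations in $2^k$ unknowns, so a relation exists for $k=k_d$.

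Each equation involves one value of $|y|$, and its coefficients are homogeneous of a common degree in each group $(a_{1j},\dots,a_{kj})$. The homogeneous components of a solution are therefore solutions. A basis can be chosen among them.

**Lemma 3(ii).** Let $k$ be the smallest order; clearly $k\ge2$. For generic $a$, meaning outside a proper algebraic set, the basis spans $K(a)$.

Suppose (ii) fails for $F=\prod_j\nu_j$. Then, for generic $a$, every element of $K(a)$ has $\partial_1P=0$ at $(F(a_r))_r$.

Let $\tilde F=\prod_j\tilde\nu_j$ be any other product function, and put $\tilde a_{rj}=\nu_j^{-1}(\tilde\nu_j(a_{rj}))$. Then $F(\tilde a_r)=\tilde F(a_r)$, and $\tilde a$ is generic for generic $a$. Moreover $K(\tilde a)=K(a)$. Indeed, a Möbius substitution permutes the affine functions up to a denominator, and in (8) the product of these denominators is the same for all $y$.

Hence every basis member has $\partial_1P(a;\tilde F(a_1),\dots,\tilde F(a_k))\equiv0$ for every $\tilde F$. If $\partial_1P$ is a nonzero polynomial, fixing a generic $a_1$ makes it a relation of order $k-1$. Otherwise $P$ is free of $\rho_1$, and the same step makes $P$ a relation of order $k-1$. Both contradict minimality.

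**Lemma 3(iii).** Write $F=\mathcal N/\mathcal D$, where $\mathcal N$ and $\mathcal D$ are the products of the numerators and of the denominators. Both are multilinear. At $\rho_r=F(a_r)$, the coefficient vector of $(-\mathcal N,\mathcal D)$ is a null vector of the matrix. The next lemma shows that the determinant is a nonzero polynomial. ∎

Let $\Lambda_0$ be a single point and
$$\Lambda_p=(\{0,1\}^{p-1}\times\{1,2\})\cup(\Lambda_{p-1}\times\{0\}).$$
By induction, $\Lambda_p$ contains $\{0,1\}^p$ and has $2^{p+1}-1$ elements.

**Lemma 4.** *In each coordinate, replace the levels $0,1,2$ by three distinct numbers. Let $a_2,\dots,a_k$ list the resulting copy of $\Lambda_p$, with $k=2^{p+1}$, and let $a_1=a_2$. Let $F=\prod_j\nu_j$ be a product function whose factors are finite and nonzero at these numbers. Then the determinant has $\partial_1P\ne0$ at $\rho_r=F(a_r)$.*

*Proof.* The derivative is the determinant with first row replaced by $(0,\mathbf m(a_1))$. Use the coordinates $z_j=\nu_j(a_j)$. Division by $\mathcal D$ maps the multilinear polynomials in $a$ bijectively onto those in $z$. A null vector therefore gives multilinear $\phi,\chi$ such that $f=\phi+z_1\cdots z_p\chi$ vanishes on $\Lambda_p$ and $\chi$ vanishes at one point.

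We claim $f\equiv0$, which is clear for $p=0$. Write $f=f_0+z_pf_1+z_p^2f_2$. Here $f_0$ is multilinear, $f_2$ is $z_1\cdots z_{p-1}$ times a multilinear polynomial, and $f_1$ has the form of $f$ in $p-1$ variables. Vanishing on $\{0,1\}^{p-1}\times\{0,1,2\}$ forces $f_0=f_2=0$. Then $f_1$ vanishes on $\Lambda_{p-1}$, and induction applies.

Now $f\equiv0$ makes $\chi$ constant, by comparing degrees. So $\chi=0$ and $\phi=0$. ∎

**Theorem 3.** By (6), the conditional mean is proportional to $P(a;F(a_1),\dots,F(a_k))$. This is zero by definition if all $g_j\ne1$, and by continuity otherwise. ∎

## D Proof of Proposition 1

Write $\theta^*=\theta+hv$ and $v=(v_\gamma,v_\delta,v_\beta')'$. Stars mark quantities computed at $\theta^*$. By (2), the exponential factors of the moment function and of the true law combine to $e^{hv'\Sigma_i}$.

In Case II this gives

$$M=(\text{positive factor})\times P\big(a;\,e^{hH_1}F^*(a_1^*),\dots,e^{hH_k}F^*(a_k^*)\big),\tag{9}$$

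where $F^*$ is the function in (6) at $\theta^*$ and

$$H_r=v_\gamma(Y_{i,t_r-1}+Y_{i,t_r+1})+v_\delta\sum_{j\in N(i)}(w_{ij}Y_{j,t_r-1}+w_{ji}Y_{j,t_r+1})+X_{it_r}'v_\beta .$$

Formula (9) holds if no two $t_r$ are adjacent. If $v_\gamma=0$, it holds for all tuples.

### D.1 Case I under (B)

Take $s=4$. Choose the pattern with $(Y_{j1},Y_{j2},Y_{j3})=(1,1,0)$ for all neighbors, $Y_{i4}=\mathbb 1\{\delta\ge0\}$, and zeros elsewhere. Keep the regressors at their constant values, except for $X_{i1}$ and $X_{i4}$.

Then $a_1=a_2$. Since $\beta\ne0$, we can choose $X_{i4}$ so that $a_3\ne a_1$. By (4),
$$c(y)=(a_1-a_3)(y_1-y_2)(ga_1)^{y_3}.$$

*The weights $c_j$ are positive.* When $y_1\ne y_2$, one of $e^{\eta_{j2}},e^{\eta_{j3}}$ equals $gb$. Call the other $\sigma$, and let $\tau=e^{\eta_{j4}}$. The choice of $Y_{i4}$ ensures $\tau\le b$. Now $Q_j=(1+gbu)(1+\sigma u)(1+\tau u)$, and the solution of (7) is

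$$c_j(0,0)=1,\quad c_j(0,1)=\tau+\sigma(1-\tau/b),\quad c_j(1,0)=\sigma\tau/b,\quad c_j(1,1)=g\sigma\tau .$$

*Pairing.* Exchanging $(y_1,y_2)=(1,0)$ and $(0,1)$ changes neither these weights nor the true denominator in (2). Hence $M$ is $a_1-a_3$ times a combination, with positive smooth weights, of the terms $e^{hD(y_3)}-1$ for $y_3=0,1$. Here

$$D(y_3)=v_\gamma(Y_{i0}-y_3)+D_0,\qquad D_0=v_\delta\sum_{j\in N(i)}\big[w_{ij}(Y_{j0}-1)+w_{ji}\big]+(X_{i1}-X_{i2})'v_\beta .$$

For every $h\ge0$, $\mu/(a_1-a_3)$ is thus a positive combination of $D(0)$ and $D(1)$.

If $(v_\delta,v_\beta)\ne0$, choose the $Y_{j0}$ and $X_{i1}$ so that $D_0\neq0$. Then choose $Y_{i0}$ so that $v_\gamma(Y_{i0}-y_3)$ never has the sign opposite to $D_0$. Otherwise $D_0=0$ and $v_\gamma\ne0$, so exactly one of $D(0),D(1)$ is nonzero. In both cases $\mu$ has one strict sign for all fixed effects.

### D.2 Case II under (B)

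Take $t_r=3r-1$, and a pattern that is zero except possibly in period 1. Choose a small vector $x$ with $x'\beta\ne0$ and $x'\beta^*\ne0$. Add $\lambda_{rj}x$ to $X_{j,t_r+1}$, where $\lambda_2,\dots,\lambda_k$ list $\Lambda_p$ and $\lambda_1=\lambda_2$.

Then $H_2=\dots=H_k$. By choosing the period-1 outcomes and perturbing $X_{i2}$, we can make $D=H_1-H_2\ne0$.

Fix $u$. As $\lambda_{rj}$ ranges over $\{0,1,2\}$, both $a_{rj}$ and the true factor $(1+a^*_{rj}u_j)/(1+g_j^*a^*_{rj}u_j)$ take three distinct positive values. Some Möbius function maps the first triple to the second. So there is a product function $F$ with $e^{hH_2}F^*(a_r^*)=F(a_r)$ for all $r$.

Since $P$ is affine in $\rho_1$ and vanishes at $(F(a_r))_r$, (9) becomes
$$M=(\text{positive factor})\times(e^{hD}-1)\,F(a_1)\,\partial_1P.$$
By Lemma 4, $\mu\ne0$ for every $u$, including when $h=0$. By continuity, its sign does not depend on $u$.

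### D.3 A reduction under (U)

We show that it suffices to find a moment function, a pattern and values of $Z$ for which $\mu$ is not identically zero in $u$.

Add $\zeta_l$ to $Z_{lt}$ in every period. This multiplies $\psi$ by a positive number that does not depend on the block. In Case II, this follows from the homogeneity in Lemma 3(i). In Case I, $c(y)$ is homogeneous of degree $|y|$ in $a$, and $c_j(k,m)$ is homogeneous of degree $k+m$ in $b$ and the $e^{\eta_{j,t_r+1}}$. These scalings, and those of $e^{Y_{l5}\eta_{l,s+1}}$, offset the block-dependent scaling of $e^{-\theta'\Sigma_i}$.

In the true law, the shift is equivalent to adding $\beta_Z^*\zeta_l$ to $A_l$. Therefore $\mu$ at $(Z+\zeta,A)$ is a positive multiple of $\mu$ at $(Z,A+\beta^*_Z\zeta)$. This includes $h=0$, because $M(\theta,\theta)=0$ for all $A$.

Now $\mu$ is a polynomial in $u$ divided by a positive function. If the polynomial is nonzero, choose $\omega$ so that a single one of its exponent vectors maximizes the inner product with $\omega$. Take $\zeta=\lambda\omega/\beta_Z^*$ with $\lambda$ large. That monomial then determines the sign for all fixed effects in $[-C,C]$. The shifted design is frequent by (U).

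It remains to exclude that $\mu\equiv0$ for all moment functions, patterns and values of $Z$, in every design of (U). We assume this and show that $v_\gamma=v_\delta=v_Z=0$ and that $X_{it}'v_\beta$ is constant in $t$. The spanning condition then gives $v=0$, a contradiction.

### D.4 Case I under (U)

The identity $\mu\equiv0$ extends by continuity to $u_l=0$ for all $l\ne i$. There the block outcomes of the other agents are zero, and $c_j=1$.

Take $s=4$ and write $u=u_i$. The sum over $Y_{i5}$ contributes a factor free of $y$, so $M$ is a positive multiple of

$$\sum_yc(y)\exp\Big\{h\Big[\sum_ry_rH_r+v_\gamma(y_1y_2+y_2y_3)\Big]\Big\}\prod_r\varrho^*(u,a_r^*)^{y_r}.\tag{10}$$

Here $H_r$ is as in (9), with block outcomes set to zero.

The coefficient of $u$ in (10) is $\sum_{\rm cyc}(a_2-a_3)e^{hH_1}$. If $h>0$, it must vanish. If $h=0$, its derivative $\sum_{\rm cyc}(a_2-a_3)H_1$ must vanish. In either case we argue as follows.

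1. $Z_{i1}$ enters $H_1$ and nothing else, so $v_Z=0$.
2. $(Z_{i2},Z_{i3},Z_{i4})$ then moves $a$ freely without moving $H$, so $H_1=H_2=H_3$.
3. Among the $H_r$, $Y_{i4}$ enters only $H_3$, so $v_\gamma=0$.
4. Among the $H_r$, $Y_{j1}$ enters only $H_2$, so $v_\delta=0$.

With $x_t=X_{it}'v_\beta$, we now have $x_1=x_2=x_3$. Put $\tilde u=ue^{hx_1}$. Then (10) is $P$ evaluated at $\varrho(\tilde u,a_1)$, $\varrho(\tilde u,a_2)$ and $\varrho(\tilde u,a_3e^{h(x_4-x_1)})$. By Lemma 2, it equals

$$\partial_3P\cdot\big[\varrho(\tilde u,a_3e^{h(x_4-x_1)})-\varrho(\tilde u,a_3)\big].$$

We have $\partial_3P=a_1-a_2+O(u)$, and $\partial\varrho/\partial a\ne0$ because $g\ne1$. Hence $x_4=x_1$, whether $h>0$ or $h=0$.

Finally take $s=1$. Since $v_\gamma=0$, the sum over $Y_{i5}$ is again free of $y$. The last calculation, applied to periods $(2,3,4)$, gives $x_5=x_2$.

### D.5 Case II under (U)

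Set all $u_j=1$, and let $k\le T/3$ be the smallest order of a relation. Since $\beta_Z\neq0$, the variables $Z_{j,t_r+1}$ move $a$ over the whole positive orthant.

**The components $v_\gamma,v_\delta,v_Z$.** Take $t_r=3r-1$, and suppose one of the three is nonzero. Changing $Y_{i,t_r-1}$, $Y_{j,t_r-1}$ or $Z_{it_r}$, respectively, changes $H_r$ and no other ingredient of $P$ in (9).

If $h>0$, choose $a$ with $P(a;\cdot)\ne0$. This multilinear polynomial would vanish on a product of $k$ two-point sets, which is impossible.

If $h=0$, the derivative of $P$ in (9) with respect to $h$ is affine in $H_1$, with slope $F(a_1)\partial_1P$. This slope is nonzero for some $P$ and $a$ by Lemma 3(ii), again a contradiction.

**The other regressors.** Now (9) holds for all tuples. Take the zero pattern. The $r$-th argument of $P$ is $F_{t_r}(a_r)$, where

$$F_t(a_r)=e^{hx_{it}}\prod_{j\in N[i]}\frac{1+a_{rj}e^{hx_{j,t+1}}}{1+g_ja_{rj}e^{hx_{j,t+1}}},\qquad x_{jt}=X_{jt}'v_\beta .$$

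*Let $h>0$.* Choose a maximal family of disjoint pairs of periods $\{t,t'\}$ with $F_t\ne F_{t'}$. If it had $k$ pairs, then for generic $a$ the polynomial $P(a;\cdot)$ would vanish on a product of $k$ two-point sets. So at least $T-1-2(k-1)\ge k$ periods are unpaired, and they share one function $F$.

For any period $t$, put $t$ first in the tuple and fill the rest with other unpaired periods. This gives $(F_t-F)(a_1)\,\partial_1P\equiv0$, where $\partial_1P$ is evaluated at $(F(a_r))_r$. By Lemma 3(ii), $F_t=F$.

The value of $F_t$ at zero shows that $x_{it}$ is constant for $t\le T-1$. Its root in the center's coordinate shows that $x_{i,t+1}$ is constant for $t\le T-1$. So $x_{it}$ is constant over all periods.

*Let $h=0$.* Write $\dot F_t$ for the derivative of $F_t$ in $h$ at zero. Then $\sum_r\dot F_{t_r}(a_r)\,\partial_rP\equiv0$ for every tuple. Changing only $t_1$, and using Lemma 3(ii), shows that $\dot F_t$ does not depend on $t$. With $F$ the common value of the $F_t$ at $h=0$,

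$$\frac{\dot F_t}{F}(a_r)=x_{it}+\sum_{j\in N[i]}x_{j,t+1}\frac{(1-g_j)a_{rj}}{(1+a_{rj})(1+g_ja_{rj})}.$$

The constant function and these $p$ fractions are linearly independent. So $x_{it}$ is again constant over all periods. ∎

## E Proof of Theorem 4

**(i)** The triples $(\theta,v,h)$ with $\theta$ and $\theta+hv$ in $\Theta$ form a compact set. The function $\mu$ is continuous in the triple, the design and the fixed effects.

By Proposition 1, finitely many open sets cover the triples, each with the following property. There are a moment function, a pattern $o$ and a bounded neighborhood $U$ of a frequent design such that $\mu$ has one sign and $|\mu|\ge c_1>0$. This holds throughout the open set, for all designs in $U$ and all fixed effects in $[-C,C]$.

For large $\ell$, the cubes inside each $U$ cover a neighborhood of its frequent design. They therefore contain at least $c_2n$ agents for large $n$. For those agents, all indices in $B_3(i)$ are bounded, so the pattern $o$ has probability at least $c_3>0$.

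Write $\theta_0=\theta+hv$. The components of $\mathbb E\bar q(\theta)$ for these cubes sum to at least $c_1c_2c_3h$ in absolute value. The number of components is fixed, so (i) follows.

**(ii)** *Dependence.* The $q_i$ and their first two derivatives are uniformly bounded on a neighborhood of $\Theta$. Each $q_i$ is a function of the shocks in $B_{T+2}(i)$. The $q_i$ therefore have a dependency graph of bounded degree.

Thus $\bar q$, its Jacobian and $n^{-1}\sum_i\sum_{j\in B_5(i)}q_iq_j'$ have variances $O(1/n)$ at each $\theta$. They are uniformly Lipschitz, so they differ from their means by $o_p(1)$ uniformly on $\Theta$.

*Expansion.* Theorems 2 and 3 give $\mathbb E\bar q(\theta_0)=0$, so (i) implies that $\hat\theta$ is consistent. Part (i) also gives $|Gv|\ge c|v|$ for $G=\mathbb E\,\partial\bar q(\theta_0)/\partial\theta'$. Expanding the first-order condition yields

$$\sqrt n(\hat\theta-\theta_0)=\Upsilon+o_p(1),\qquad\Upsilon=-(G'G)^{-1}G'\sqrt n\,\bar q(\theta_0).$$

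*Nondegeneracy.* The variance $\mathcal V$ of $\Upsilon$ is bounded above. Differentiating $\mathbb E_\theta\bar q(\theta)=0$ gives $G=-\mathbb E[\bar q\,\mathcal S']$, so $\mathbb E[\Upsilon\mathcal S']=\sqrt n\,I$. The terms of the score are uncorrelated, so $\mathbb E|\mathcal S|^2=O(n)$ by Assumption 1. By the Cauchy–Schwarz inequality, the eigenvalues of $\mathcal V$ are bounded away from zero.

*Normality.* A sum of $n$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $n$, is asymptotically normal once standardized (Janson (1988), Theorem 2). Applying this to linear combinations gives $\mathcal V^{-1/2}\Upsilon\xrightarrow{d}\mathcal N(0,I)$.

*Variance estimation.* If $j\notin B_5(i)$, then $q_j$ involves no outcome in any block of $i$. So $\mathbb E[q_iq_j']=0$ at $\theta_0$, by Theorems 2 and 3. Hence $\hat\Omega-n{\rm Var}\,\bar q(\theta_0)\to0$ in probability, and so does $\hat{\mathcal V}-\mathcal V$. ∎
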